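\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\uq}{\underline q}

\begin{document}

\title[Cube-root regret in ergodic market making]{Cube-root regret in the ergodic Avellaneda--Stoikov model with two price sensitivities}
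\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the regret of learning separate ask and bid sensitivities $\kappa^\pm$, lying in a known rectangle, in the ergodic Avellaneda--Stoikov model with inventory limits and fill probabilities $\min\{1,e^{-\kappa^\pm\delta}\}$.
For a common sensitivity, Cao, \v{S}i\v{s}ka, Szpruch and Treetanthiploet obtained regret $O(\ln^2T)$ without exploration.
With two sensitivities and a small enough inventory penalty there is a critical curve, beyond which one optimal quote stays at the mid-price and reveals nothing.
If this curve meets the interior of the rectangle, we show that the minimax regret has exact order $T^{1/3}$.
Over the parameters whose margin from criticality is at least $\Delta$, it has order $\ln(e+T\Delta^3)/(\Delta+T^{-1/3})$, uniformly in small $\Delta$ and large $T$.
One optimistic algorithm attains these rates without knowing $\Delta$ or $T$.
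If an edge of the rectangle lies beyond the curve, maximum-likelihood quoting can have linear regret.
A maker rebate can produce the rate $T^{1/3}$ even in a symmetric market with a common sensitivity.
\end{abstract}

\keywords{Regret lower bounds, Online learning, Ergodic control, Market making, Incomplete learning}
\subjclass[2020]{Primary 93E35; Secondary 93C40, 62C20, 91G80}

\maketitle

\section{Introduction}

A market maker learns how price sensitive liquidity takers are by watching which of their orders trade against the posted quotes.
Cao, \v{S}i\v{s}ka, Szpruch and Treetanthiploet~\cite{CSST} formulated this as an online learning problem in an ergodic version of the model of Avellaneda and Stoikov~\cite{AS}.
They bound by $O(\ln^2T)$ the regret of an agent who always quotes as if a maximum-likelihood estimate were the truth, and they ask about lower bounds.
They also observe that their argument needs the same sensitivity on both sides of the market.
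The obstacles they see to removing this assumption are the loss of explicit solutions and the inventory limits~\cite[Remark~16]{CSST}.

In this paper we remove the assumption and prove matching upper and lower bounds.
Both obstacles can be overcome.
There is, however, a third one, which raises the minimax regret from logarithmic order to $T^{1/3}$.
The rest of the introduction describes it informally, and Section~\ref{sec:main} gives the precise statements.

\subsection*{The ergodic model with two sensitivities}

Buy and sell market orders arrive at known rates $\lambda^\pm$.
An order that meets a quote at depth $\delta\ge0$ from the mid-price fills it with probability $e^{-\kappa^\pm\delta}$.
The market maker maximises long-run average earnings less a quadratic inventory penalty, subject to inventory limits.

A fill probability cannot exceed one, so the most aggressive useful quote has depth zero.
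Such a quote is always filled, whatever the sensitivity, and so it carries no information.
When selling is sufficiently more profitable than buying, it can be optimal to bid at depth zero at \emph{every} inventory level at which buying is allowed.
If $\kappa^+=\kappa^-$ is known, the ask still identifies the parameter.
Otherwise nothing identifies $\kappa^-$.
We call the boundary of this regime critical.

\subsection*{Online learning and regret}

The regret at time $T$ is the expected shortfall of the agent's reward from $T$ times the optimal long-run average reward.
The following heuristic explains the exponent.
Near a critical parameter, bidding at a small depth $\delta$ costs about $\delta^2$ per order and yields Fisher information of order $\delta$.
An alternative parameter at distance $\eta$ has optimal depth about $\eta$.
Quotes of that size detect it only if $T\eta\cdot\eta^2\gtrsim1$, and ignoring it costs $T\eta^2$.
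The hardest case is $\eta=T^{-1/3}$, with regret $T^{1/3}$.

\subsection*{Existing literature}

The control problem with known parameters is treated by Gu\'eant, Lehalle and Fernandez-Tapia~\cite{GLF} and by Gu\'eant and Manziuk~\cite{GM}.
Work on learning that bears on our results falls into three groups.

The first concerns trading, and~\cite{CSST} is the closest paper.
Lee~\cite{Lee} obtains logarithmic regret under transaction costs when observations do not depend on actions.
Cesa-Bianchi et al.~\cite{CB} and Maran, Restelli and Stradi~\cite{MRS} study nonparametric market making against a fixed bid--ask pair.
They find rates $T^{2/3}$ or $\sqrt T$, up to logarithms, according to the feedback.

The second concerns parametric pricing.
Incomplete learning at an uninformative price goes back at least to McLennan~\cite{McL}.
Broder and Rusmevichientong~\cite{BR} and Keskin and Zeevi~\cite{KZ} obtain lower bounds of order $\ln T$ when prices are informative and $\sqrt T$ when they need not be.
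See~\cite{Fee} for a transition between these orders, and den Boer and Zwart~\cite{dBZ} for exploration supplied by a finite inventory.
In the $\sqrt T$ examples both cost and information are quadratic in the size of a price experiment.
Here information is linear in it.
Our lower bounds adapt the van Trees and two-point arguments of~\cite{BR,KZ} and the change of measure of Lai and Robbins~\cite{LR}.

The third concerns adaptive control.
Borkar and Varaiya~\cite{BV} showed that maximum likelihood in closed loop can settle on a wrong parameter, and Kumar and Becker~\cite{KB} repaired this with an optimistic bias.
The truncated logarithm in our bias is modelled on the bandit indices of Lai~\cite{Lai} and of Audibert and Bubeck~\cite{AB}.
Liu~\cite{Liu} recently gave a linear-quadratic-Gaussian example with minimax regret of order $T^{1/3}$, so the exponent has appeared in a different class of models.

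\subsection*{Our contributions}

We define a signed margin for each side of the market, which vanishes exactly at criticality.
Critical parameters exist for all arrival rates and inventory limits, provided the inventory penalty is small enough (Proposition~\ref{prop:critical}).
Put
\begin{equation}\label{eq:rho}
\rho(T,\Delta)=\frac{\ln(e+T\Delta^3)}{\Delta+T^{-1/3}}\,.
\end{equation}

First, we give an algorithm with regret $O(\rho(T,\Delta))$ on any rectangle of parameters, where $\Delta$ is the smaller absolute margin of the true parameter (Theorem~\ref{thm:upper}).
It respects the inventory limits and has regret $O(\ln T)$ at each non-critical parameter.

Second, when the rectangle has a critical point in its interior, we prove a matching minimax lower bound, uniformly in small $\Delta$ and large $T$ (Theorem~\ref{thm:lower}).
No polylogarithmic bound then holds uniformly on the rectangle.
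A strategy that keeps regret $O(\ln^2T)$ at the critical point itself has worst-case regret of order at least $\sqrt T/\ln T$.

Finally, we show that exploration becomes necessary (Theorem~\ref{thm:explore}).
In particular the algorithm of~\cite{CSST}, run separately on each side, can have linear regret.
Our constants depend on the inventory limits and the other known data, and we do not optimise them.

\section{Main results}\label{sec:main}

The known data are the rates $\lambda^\pm>0$, with sum $\lambda$, a penalty $\phi\ge0$, integer limits $\uq<0<\bar q$, and a rebate $r\ge0$ paid on each fill.
The model of~\cite{CSST} has $r=0$.
We parametrise the unknown sensitivities by $\theta^\pm=1/\kappa^\pm$ and assume
\[
\theta=(\theta^+,\theta^-)\in\Theta=[\underline\theta^+,\bar\theta^+]\times[\underline\theta^-,\bar\theta^-],\qquad 0<\underline\theta^\pm<\bar\theta^\pm<\infty .
\]
Constants $c,C>0$ may change from line to line and depend only on $\Theta$ and the known data.
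We write $[y]_+=\max\{y,0\}$ and $\ln_+y=[\ln y]_+$.

The inventory $Q_t$ takes values in $\Omega^Q=[\uq,\bar q]\cap\mathbb Z$ and starts from any given point.
A side is a sign $s=\pm1$, with $+$ for the ask and $-$ for the bid.
A fill on side $s$ moves the inventory from $q$ to $q-s$, and the side is \emph{open} at $q$ if $q-s\in\Omega^Q$.
Market orders arrive according to independent Poisson processes with rates $\lambda^\pm$.
The mid-price is an independent Brownian motion without drift.

A \emph{strategy} $\Psi$ is a measurable rule that chooses depths $\delta^\pm_t\in[0,\infty]$, equal to $\infty$ on a closed side.
It may use an independent random seed, and the mid-price, market orders and fills observed before time $t$.
The $n$th order arrives at time $\tau_n$ on side $s_n$, when the inventory is $q_n$, and meets the depth $\delta_n$.
Its fill indicator $Y_n$ is conditionally Bernoulli with mean $e^{-\delta_n/\theta^{s_n}}$.
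Let $\cF_n$ be generated by the seed, the mid-price path, all arrival times and $(s_i,Y_i)_{i\le n}$.
Then $\PP(s_n=s\mid\cF_{n-1})=\lambda^s/\lambda$, and $\delta_n$ is determined by $\cF_{n-1}$ and $s_n$.

\begin{remark}
A negative depth is filled with probability one and earns less than depth zero, so excluding it loses nothing.
The control analysis in~\cite{CSST} maximises over all real depths, while its learning analysis uses the Bernoulli observations above and assumes positive depths.
Our optimal quotes agree with those of~\cite{CSST} when $r=0$, $\kappa^+=\kappa^-$ and the latter are non-negative.
We make no claim about the variant in which negative depths push the fill rate above the arrival rate.
\end{remark}

\subsection{The ergodic market making model}

\subsubsection*{The ergodic HJB equation}

For $t>0$ and $x\in\mathbb R$ let
\begin{equation}\label{eq:h}
h(t,x)=\max_{\delta\ge0}e^{-\delta/t}(\delta+x)=
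\begin{cases}te^{x/t-1},&x\le t,\\ x,&x\ge t.\end{cases}
\end{equation}
The maximiser is $[t-x]_+$.
The ergodic Hamilton--Jacobi--Bellman (HJB) equation for a constant $\gamma$ and a function $v$ on $\Omega^Q$ is
\begin{equation}\label{eq:hjb}
\gamma+\phi q^2=\sum_{s\text{ open at }q}\lambda^sh\big(\theta^s,x^s(q)\big),\qquad x^s(q)=r+v(q-s)-v(q).
\end{equation}
With $p(q)=v(q)-v(q-1)$ we have $x^+(q)=r-p(q)$ and $x^-(q)=r+p(q+1)$.
Statements like the next one are classical in the pricing of queues~\cite{Low}; see also~\cite{GM}.
The proof in Appendix~\ref{app:hjb} reduces~\eqref{eq:hjb} to one monotone scalar equation.

\begin{proposition}\label{prop:hjb}
For each $\theta\in(0,\infty)^2$, equation~\eqref{eq:hjb} has a unique solution $(\gamma,p)$, and $p$ is strictly decreasing.
The solutions are bounded when $\theta$ and $\phi$ are bounded above.
\end{proposition}

On open sides put
\[
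z^s(q)=\theta^s-x^s(q),\qquad \psi^{\theta,s}(q)=[z^s(q)]_+ .
\]
Lemma~\ref{lem:gap} below shows that $\psi^\theta$ is an optimal feedback control and that $\gamma=\gamma(\theta)$ is the optimal average reward.
As $p$ decreases, $z^s$ is largest at $q^s$, where $q^+=\uq+1$ and $q^-=\bar q-1$.

\subsubsection*{Critical parameters}

\begin{definition}
The \emph{margin} of side $s$ is $m^s(\theta)=z^s(q^s)$.
Let $\Delta_\theta=\min_s|m^s(\theta)|$.
The parameter $\theta$ is \emph{critical} if $\Delta_\theta=0$.
\end{definition}

Thus $m^s(\theta)\le0$ exactly when every optimal quote on side $s$ has depth zero.
Let $\bar\delta=\sup_{\theta\in\Theta,s}[m^s(\theta)]_+$, which is finite.
To compare a true parameter $\theta\in\Theta$ with a trial value $\tilde\theta\in\Theta$, write
\begin{equation}\label{eq:errors}
\eps_s=|\tilde\theta^s-\theta^s|,\qquad \zeta_s=[\theta^s-\tilde\theta^s]_+,\qquad a_s=[m^s(\tilde\theta)]_+ .
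\end{equation}
Call side $s$ \emph{active} if $\eps_s>0$ and $4\eps_s>-m^s(\theta)$.
Tildes mark quantities computed at $\tilde\theta$.
The next lemma takes the place of an explicit solution.
It says that a side quoted near depth zero has little influence on the value of inventory.

\begin{lemma}\label{lem:stab}
For $\theta,\tilde\theta\in\Theta$,
\[
P:=\max_q|\tilde p(q)-p(q)|\le C\sum_{s\text{ active}}\big(a_s\eps_s+\zeta_s^2\big).
\]
Moreover $|\tilde z^s(q)-z^s(q)-(\tilde\theta^s-\theta^s)|\le P$.
In particular $m^\pm$ are Lipschitz on $\Theta$.
\end{lemma}

\begin{proposition}\label{prop:critical}
The margins have the following properties.
\begin{enumerate}
\item[(i)] $m^s(\theta)-\theta^s$ is non-decreasing in $\theta^s$.
\item[(ii)] If $m^s(\theta)\le0$, then $(\gamma,p)$ does not change when $\theta^s$ is replaced by any value in $(0,\theta^s-m^s(\theta)]$.
\item[(iii)] If $r=0$, then $m^++m^->0$.
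\item[(iv)] For each compact interval $K\subset(0,\infty)$ there is $\eta>0$ such that $m^-(\theta)<0$ whenever $\theta^+\in K$, $\theta^-\le\eta$ and $\phi\le\eta$.
For such $\theta^+$ and $\phi$, exactly one $\theta^->0$ has $m^-(\theta)=0$.
\end{enumerate}
\end{proposition}

These two results are proved in Appendices~\ref{app:stab} and~\ref{app:critical}.

\subsection{Learning and regret}

The mid-price is a martingale and the inventory is bounded, so price moves contribute nothing to expected earnings.
Following~\cite{CSST}, we define the regret as
\[
\cR^\Psi(T;\theta)=\gamma(\theta)T-\E_\theta\int_0^T\Big(\sum_s\lambda^s(\delta_t^s+r)e^{-\delta^s_t/\theta^s}-\phi Q_t^2\Big)\,\mathrm dt ,
\]
where an infinite depth earns zero.

\subsubsection*{The learning algorithm}

Call an order \emph{informative} if $0<\delta_i<\infty$.
With sums taken over the informative orders $i\le n$ on side $s$, define the \emph{exposure} and the log-likelihood by
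\[
I^s_n=1+\sum_i\delta_i,\qquad
\ell^s_n(t)=\sum_i\Big(-Y_i\frac{\delta_i}t+(1-Y_i)\ln\big(1-e^{-\delta_i/t}\big)\Big).
\]
Let $\hat\theta^s_n$ be the largest maximiser of $\ell_n^s$ on $[\underline\theta^s,\bar\theta^s]$.
Put
\begin{equation}\label{eq:bonus}
c_0=\min_s\frac{e^{-2\bar\delta/\underline\theta^s}}{8(\bar\theta^s)^3},\qquad
\beta(k,u)=\sqrt{\frac{4\ln_+(k/u^{3/2})}{c_0u}}\qquad(k,u\ge1).
\end{equation}
The bonus $\beta$ is non-decreasing in $k$ and non-increasing in $u$, and it vanishes when $u\ge k^{2/3}$.

\begin{algorithm}[ht]
\caption{Optimistic quoting $\hat\Psi$}\label{alg}
\begin{algorithmic}
\State $\nu_1=0$
\For{rounds $k=1,2,\dots$}
\State Set $\tilde\theta^s_k=\min\{\bar\theta^s,\ \hat\theta^s_{\nu_k}+\beta(k,I^s_{\nu_k})\}$ for both sides $s$.
\State Quote according to the feedback control $\psi^{\tilde\theta_k}$.
\State End the round after the first order $n>\nu_k$ with $I^s_n-I^s_{\nu_k}\ge[m^s(\tilde\theta_k)]_+$ for both $s$.
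\State $\nu_{k+1}=n$
\EndFor
\end{algorithmic}
\end{algorithm}

If both margins are positive throughout $\Theta$, the exposures grow linearly in $k$ and the bonus is zero after finitely many rounds.
The self-exploration found in~\cite{CSST} therefore survives on such rectangles.

\subsubsection*{Regret bounds}

Recall $\rho$ from~\eqref{eq:rho}.

\begin{theorem}[Upper bound]\label{thm:upper}
For all $\theta\in\Theta$ and $T\ge1$, Algorithm~\ref{alg} satisfies
\[
\cR^{\hat\Psi}(T;\theta)\le C\rho(T,\Delta_\theta).
\]
\end{theorem}

\begin{theorem}[Minimax regret]\label{thm:lower}
Suppose that the interior of $\Theta$ contains a critical point $\theta_c$.
There are $\Delta_0,T_0>0$ such that the following hold for $T\ge T_0$.
\begin{enumerate}
\item[(i)] For all $\Delta\in[0,\Delta_0]$,
\[
c\rho(T,\Delta)\le\inf_\Psi\sup_{\theta\in\Theta:\ \Delta_\theta\ge\Delta}\cR^\Psi(T;\theta)\le C\rho(T,\Delta).
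\]
In particular, the minimax regret over $\Theta$ has order $T^{1/3}$.
\item[(ii)] Every strategy satisfies
\[
\big(C+\cR^\Psi(T;\theta_c)\big)\Big(C+\sup_{\theta\in\Theta}\cR^\Psi(T;\theta)\Big)^2\ge cT .
\]
\end{enumerate}
If instead $\Theta$ contains no critical point and some margin is positive on $\Theta$, then the minimax regret has order $\ln T$.
The positivity condition is automatic when $r=0$.
\end{theorem}

Let $\Psi^{\rm ML}$ be the algorithm of~\cite{CSST} applied to each side separately.
It starts from any estimate in $\Theta$ and always quotes $\psi$ at its current estimate.
After each order it estimates $\kappa^s$ by maximising
\begin{equation}\label{eq:ml}
\ell^s_n(1/\kappa)-\kappa\delta_0+\ln(1-e^{-\kappa\delta_0})
\end{equation}
over $[1/\bar\theta^s,1/\underline\theta^s]$, where $\delta_0>0$ is fixed.
For $t'>t>0$ put
\begin{equation}\label{eq:K}
\cK(t,t')=\ln\frac{t'}t+\frac t{t'}-1\le\frac{(t'-t)^2}{2t^2}.
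\end{equation}

\begin{theorem}[Exploration is necessary]\label{thm:explore}
Let $\theta\in\Theta$ and let $s$ be a side.
\begin{enumerate}
\item[(i)] Suppose $m^s(\theta)=-\Delta<0$ and $\theta^s+\Delta<\bar\theta^s$.
If $\alpha\in(0,1)$ and $\cR^\Psi(T;\theta')=O(T^\alpha)$ for each $\theta'\in\Theta$, then
\[
\liminf_{T\to\infty}\frac{\cR^\Psi(T;\theta)}{\ln T}\ge\frac{(1-\alpha)\Delta}{\cK(\theta^s,\theta^s+\Delta)}\ge\frac{2(1-\alpha)(\theta^s)^2}{\Delta}.
\]
\item[(ii)] Suppose $m^s(\theta)>0$, and $m^s\le0$ on the edge of $\Theta$ where the coordinate $s$ equals $\underline\theta^s$.
Then $\liminf_{T\to\infty}\cR^{\Psi^{\rm ML}}(T;\theta)/T>0$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:critical}(iv), the edge condition holds for the bid when $\underline\theta^-$ and $\phi$ are small enough.
Theorem~\ref{thm:explore} is proved in Appendix~\ref{app:explore}.
We prove the other two theorems in five steps.

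\subsubsection*{Step 1: The performance gap}

For a side $s$ open at $q$, and with $z=z^s(q)$, define
\begin{equation}\label{eq:G}
G^s(q,\delta)=h\big(\theta^s,x^s(q)\big)-e^{-\delta/\theta^s}\big(\delta+x^s(q)\big)
=\int_{[z]_+}^{\delta}\frac{y-z}{\theta^s}\,e^{-y/\theta^s}\,\mathrm dy .
\end{equation}
Let $G_n=G^{s_n}(q_n,\delta_n)$, with $G_n=0$ on a closed side, and let $\cG_N(\theta)=\E_\theta\sum_{n\le N}G_n$.

\begin{lemma}\label{lem:gap}
For $\theta\in\Theta$, $\delta\in[0,\infty]$ and $\tilde z\in\mathbb R$,
\begin{align}
&c\min\{1,(\delta-[z]_+)^2\}\le G^s(q,\delta)\le C,\label{eq:Ga}\\
&G^s(q,\delta)\ge|z|\big(1-e^{-\delta/\theta^s}\big)\quad\text{if }z\le0,\label{eq:Gb}\\
&G^s(q,[\tilde z]_+)\le C|\tilde z-z|\,\big|[\tilde z]_+-[z]_+\big|.\label{eq:Gc}
\end{align}
For every strategy and every $T>0$,
\begin{equation}\label{eq:clock}
\cG_{\lfloor\lambda T/2\rfloor}(\theta)-C\le\cR^\Psi(T;\theta)\le\cG_{\lceil2\lambda T\rceil}(\theta)+C.
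\end{equation}
\end{lemma}

Bounding the loss by the squared estimation error, as in~\cite{CSST}, does not suffice here, because beyond criticality that error decays very slowly.
The next bound charges an overestimate of $\theta^s$ in proportion to the exposure $a_s$ that it generates.

\begin{lemma}\label{lem:loss}
Let $L(\tilde\theta)=\max G^s(q,\psi^{\tilde\theta,s}(q))$, the maximum being over all $q$ and all sides open at $q$.
In the notation~\eqref{eq:errors}, and with $0/0=0$,
\begin{equation}\label{eq:loss}
L(\tilde\theta)\le C\sum_{s\text{ active}}\bigg(\eps_s^2\min\Big\{1,\frac{a_s}{\eps_s+|m^s(\theta)|}\Big\}+\frac{\zeta_s^4}{\zeta_s^2+m^s(\theta)^2}\bigg).
\end{equation}
\end{lemma}

The proofs are in Appendices~\ref{app:gap} and~\ref{app:loss}.

We also need a simple fact about the inventory.
Let $D=\bar q-\uq\ge2$.
For each starting inventory and each side $s$, fix a sequence of at most $D$ orders on open sides, all but the last filled, such that the last arrives on side $s$ at inventory $q^s$.
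We call it the \emph{route} to side $s$.
Any initial part of the route whose required fills occur at depths at most $\bar\delta+1$ is followed with conditional probability at least $c$, for all $\theta\in\Theta$.

\subsubsection*{Step 2: Concentration inequality}

The accuracy of the estimator is governed by the exposure.
The following lemma is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
Run Algorithm~\ref{alg} and fix a side $s$.
Let $Z(u)=\sup\{|\hat\theta^s_n-\theta^s|:I^s_n\ge u\}$, with $\sup\emptyset=0$.
For $u\ge1$, $y\ge0$ and $k\ge1$,
\[
\PP_\theta(Z(u)>y)\le Ce^{-c_0uy^2},\qquad \E_\theta[\theta^s-\tilde\theta^s_k]_+^4\le Ck^{-4/3}.
\]
\end{lemma}

\subsubsection*{Step 3: Proof of Theorem~\ref{thm:upper}}

A round has ended once the routes to both sides have been completed in it.
Its conditional expected number of orders is therefore at most $C$.
The first $N$ orders fall within the first $N$ rounds, so
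\begin{equation}\label{eq:rounds}
\cG_N(\theta)\le C\sum_{k\le N}\E_\theta L(\tilde\theta_k).
\end{equation}
Up to constant factors, $\rho(N,\Delta)$ equals $N^{1/3}\ln(e+y)/(e+y)$ with $y=\Delta N^{1/3}$.
Hence, up to such factors, it is non-increasing in $\Delta$ and unchanged when $N$ is multiplied by a constant.
Fix a side $s$ and put $m=m^s(\theta)$ and $\Delta=|m|$.
By~\eqref{eq:clock} and~\eqref{eq:rounds}, it suffices to show that the terms of side $s$ in~\eqref{eq:loss}, summed over the rounds $k\le N$, have expectation at most $C\rho(N,\Delta)$.
Write $\eps_k,\zeta_k,a_k$ for the quantities~\eqref{eq:errors} of this side in round $k$, and $J_k=I^s_{\nu_k}$.

By Lemma~\ref{lem:conc}, the second terms in~\eqref{eq:loss} contribute at most
\[
C\sum_{k\le N}\min\{k^{-2/3},k^{-4/3}\Delta^{-2}\}\le C\min\{N^{1/3},\Delta^{-1}\}\le C\rho(N,\Delta).
\]

For the first terms let $u$ range over $1,2,4,\dots$.
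Let $V_u$ be their sum over the rounds $k\le N$ with $u\le J_k<2u$ in which the side is active.
Let $W_u$ be the largest $\eps_k$ in these rounds, or zero if there are none.
Since $J_{k+1}\ge J_k+a_k$, the $a_k$ of these rounds sum to at most $u+\bar\delta$.
Thus
\begin{equation}\label{eq:V}
V_u\le C\min\{NW_u^2,\ uW_u,\ uW_u^2/\Delta\}.
\end{equation}
Also $W_u\le Z(u)+\beta(N,u)$, so
\begin{equation}\label{eq:W}
\E_\theta W_u^4\le C\Lambda_u^2/u^2,\qquad\text{where }\Lambda_u=1+\ln_+(N/u^{3/2}).
\end{equation}
It follows that
\[
\sum_u\E_\theta V_u\le C\sum_{u\le N^{2/3}}\sqrt{u\Lambda_u}+C\sum_{u>N^{2/3}}\frac Nu\le CN^{1/3}.
\]
This proves the claim when $N\Delta^3\le1$.
Applied to both sides, the bounds so far also give
\begin{equation}\label{eq:crude}
\sum_{k\le n}\E_\theta L(\tilde\theta_k)\le Cn^{1/3}\qquad\text{for all }n\ge1 .
\end{equation}

Now let $N\Delta^3>1$, and put $\Lambda=\ln(e+N\Delta^3)$ and $u_0=\Lambda\Delta^{-2}$.
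We must show that $\sum_u\E_\theta V_u\le C\Lambda/\Delta$.
As $\Lambda_u\le2\Lambda+\frac32\ln_+(u_0/u)$, the values $u\le u_0$ contribute at most
\[
C\sum_{u\le u_0}\sqrt{u\Lambda_u}\le C\sqrt{u_0\Lambda}=C\Lambda/\Delta .
\]
For $u>u_0$ there are two cases.

\emph{Case $m<0$.}
The side is active only when $\eps_k>\Delta/4$, so $V_u\le CuW_u^4/\Delta^3$.
By~\eqref{eq:W},
\[
\sum_{u>u_0}\E_\theta V_u\le\frac{C\Lambda^2}{u_0\Delta^3}=\frac{C\Lambda}\Delta .
\]

\emph{Case $m>0$.}
We first show that the bonus switches off after about $\Delta^{-3}$ rounds.
Let $B_n$ count the rounds $k\le n$ with $a_k<\Delta/2$.
In each of them $L(\tilde\theta_k)\ge G^s(q^s,a_k)\ge c\Delta^2$ by~\eqref{eq:Ga}.
Hence~\eqref{eq:crude} gives $\E_\theta B_n\le Cn^{1/3}\Delta^{-2}$.
If $\beta(k,J_k)>0$ for some $k\in(n,2n]$, then
\[
(n-B_n)\Delta/2\le J_k<(2n)^{2/3}.
\]
For $n\Delta^3\ge256$ this forces $B_n\ge n/2$, which has probability at most $Cn^{-2/3}\Delta^{-2}$.
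Let $k^*$ be the supremum of $1$ and all $k$ with $\beta(k,J_k)>0$.
Summing over $n,2n,4n,\dots$ gives $\PP_\theta(k^*>t)\le Ct^{-2/3}\Delta^{-2}$ for all $t\ge1$, the bound being trivial when $t\Delta^3$ is bounded.
For $u>u_0\ge\Delta^{-2}$ we obtain
\[
\E_\theta\ln_+(k^*/u^{3/2})=\int_{u^{3/2}}^\infty\PP_\theta(k^*>t)\,\frac{\mathrm dt}t\le\frac C{u\Delta^2}\le C .
\]
Since $W_u\le Z(u)+\beta(k^*,u)$, this yields $\E_\theta W_u^2\le C/u$.
By~\eqref{eq:V},
\[
\sum_{u>u_0}\E_\theta V_u\le C\sum_{u>\Delta^{-2}}\min\{N/u,1/\Delta\}\le C\Lambda/\Delta .
\]
This completes the proof.\qed

\subsubsection*{Step 4: Information inequalities}

Let $\mu^s_n(\theta)$ be the expected number of orders, among the first $n$, that arrive on side $s$ while it is open and are not filled.
These missed orders limit what any strategy can learn.
On the other hand, a strategy with small regret must learn the positive part of the margin.

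\begin{lemma}\label{lem:info}
Fix a strategy and a side $s$.
\begin{enumerate}
\item[(i)] The Fisher information of $\cF_n$ about $\theta^s$ is at most $\mu_n^s(\theta)/(\theta^s)^2$.
If $\theta'$ is obtained from $\theta$ by increasing $\theta^s$, the relative entropy of $\PP_\theta$ with respect to $\PP_{\theta'}$ on $\cF_n$ is at most $\cK(\theta^s,\theta'^s)\mu_n^s(\theta)$.
\item[(ii)] $\mu_n^s(\theta)\le C\big(n[m^s(\theta)]_++\sqrt{n\cG_n(\theta)}\big)$.
If $m^s(\theta)<0$, then $\mu_n^s(\theta)\le\cG_n(\theta)/|m^s(\theta)|$.
\item[(iii)] There are bounded $\cF_n$-measurable variables $\hat m_n$, not depending on $\theta$, such that for all $\theta\in\Theta$ and $N\ge D$,
\[
\cG_N(\theta)\ge c\sum_{n=0}^{N-D}\E_\theta\big(\hat m_n-[m^s(\theta)]_+\big)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:lower}
Fix a strategy and $N\ge2D$.
\begin{enumerate}
\item[(i)] Let $\mathcal S$ be a non-empty set of sides and let $\Sigma=\{\theta_0+t\one_{\mathcal S}:0\le t\le\eta\}\subset\Theta$, with $\eta>0$.
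Suppose that for each $s\in\mathcal S$ we have $0\le m^s\le A\eta$ on $\Sigma$ and $\mathrm dm^s/\mathrm dt\ge1/2$ almost everywhere.
Then, with $c_A>0$ depending also on $A$,
\[
\sup_{\theta\in\Sigma}\cG_N(\theta)\ge c_A\,\eta^{-1}\ln(1+N\eta^3/2).
\]
\item[(ii)] If $\theta,\theta'\in\Theta$ differ only on side $s$ and $m^s(\theta)\le0<m^s(\theta')$, then
\[
\cG_N(\theta)+\cG_N(\theta')\ge cN\,m^s(\theta')^2\exp\big(-\cK(\theta^s,\theta'^s)\mu_N^s(\theta)\big).
\]
\end{enumerate}
\end{proposition}

See Appendices~\ref{app:info} and~\ref{app:lower} for the proofs.

\subsubsection*{Step 5: Proof of Theorem~\ref{thm:lower}}

The upper bounds follow from Theorem~\ref{thm:upper}.
For the last of them, note that $\Delta_\theta$ is bounded away from zero when the compact set $\Theta$ has no critical point.
For the lower bounds let $N=\lfloor\lambda T/2\rfloor$, and in (i) and (ii) let $s$ be a side with $m^s(\theta_c)=0$.

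For (i) we may assume $m^{-s}(\theta_c)\ne0$.
Otherwise decrease $\theta_c^{-s}$ slightly, which by Proposition~\ref{prop:critical}(ii) keeps $m^s=0$ and makes $m^{-s}<0$.
Put $\eta=\Delta+T^{-1/3}$ and $\Sigma=\{\theta_c+t\one_{\{s\}}:\eta\le t\le2\eta\}$.
If $\Delta_0$ is small and $T_0$ is large, then $\Sigma\subset\Theta$ and $|m^{-s}|\ge\Delta$ on $\Sigma$.
By Lemma~\ref{lem:stab} and Proposition~\ref{prop:critical}(i), $\eta\le m^s\le C\eta$ on $\Sigma$, with slope at least one.
So $\Delta_\theta\ge\Delta$ on $\Sigma$, and Proposition~\ref{prop:lower}(i) and~\eqref{eq:clock} give
\[
\sup_{\theta\in\Sigma}\cR^\Psi(T;\theta)\ge c\eta^{-1}\ln(1+cT\eta^3)-C\ge c\rho(T,\Delta)-C ,
\]
because $T\eta^3\ge1+T\Delta^3$.
Since $\rho(T,\Delta)\ge1/\eta$, the last constant is absorbed when $\eta$ is small.

For (ii) let $\eta=(\bar\theta^s-\theta_c^s)\big(N(1+\cG_N(\theta_c))\big)^{-1/4}$ and $\theta'=\theta_c+\eta\one_{\{s\}}\in\Theta$.
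Then $m^s(\theta')\ge\eta$.
By~\eqref{eq:K} and Lemma~\ref{lem:info}(ii), $\cK(\theta_c^s,\theta'^s)\mu^s_N(\theta_c)\le C$.
Proposition~\ref{prop:lower}(ii) gives
\[
2\sup_{\theta\in\Theta}\cG_N(\theta)\ge cN\eta^2\ge c\sqrt{N/(1+\cG_N(\theta_c))}.
\]
Squaring and using~\eqref{eq:clock} proves (ii).

Finally, if $m^s>0$ on $\Theta$, Proposition~\ref{prop:lower}(i) on a fixed segment with $\mathcal S=\{s\}$ gives the lower bound $c\ln T-C$.
If $\Theta$ has no critical point, each margin has constant sign on it.
When $r=0$, one of them is positive by Proposition~\ref{prop:critical}(iii).\qed

\section{Examples}

\subsection{Unbalanced order flow}

Take $r=\phi=0$ and $\Omega^Q=\{-1,0,1\}$.
Let $d>0$ solve $d\,e^{1+de^d}=\lambda^+/\lambda^-$.
Substitution shows that
\[
p(0)=\theta^+de^d,\qquad p(1)=\theta^+d(e^d-1),\qquad\gamma=\lambda^-p(0)
\]
solve~\eqref{eq:hjb} whenever $\theta^-\le p(1)$.
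The bid is therefore critical on the ray
\[
\frac{\kappa^-}{\kappa^+}=\frac1{d(e^d-1)}\,.
\]
This ratio is about $12.8$ for balanced flow, and equals $1/\ln2\approx1.44$ when $\lambda^+/\lambda^-=4e\ln2\approx7.5$.
Without a rebate, criticality in this example thus needs a marked asymmetry in either the sensitivities or the flow.

The ratio equals one when $\lambda^+/\lambda^-\approx13.3$.
At that value every market with $\kappa^+=\kappa^-$ is critical.
An agent who knows only that both sensitivities lie in an interval $[\underline K,\bar K]$ then has minimax regret of order $T^{1/3}$, however short the interval.

\subsection{A symmetric market with a rebate}

With a rebate both sides can become critical together, and knowing that the sensitivities are equal no longer helps.

\begin{corollary}
Let $r>0$, $\phi=0$, $\lambda^+=\lambda^-$ and $\uq=-\bar q$.
Suppose it is known that $\kappa^+=\kappa^-\in[\underline K,\bar K]$, where $0<\underline K<(2\bar q+1)/(2r)<\bar K$.
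Then the minimax regret has order $T^{1/3}$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} on the square $[1/\bar K,1/\underline K]^2$.
Put $t_c=2r/(2\bar q+1)$ and $v(q)=-t_cq^2/2$.
The $x^s(q)$ of the open sides sum to $2r-t_c$ at each $q$, and $\min_qx^s(q)=t_c$.
Hence $v$ solves~\eqref{eq:hjb} at $\theta=(t_c,t_c)$, and both margins vanish there.
On the segment $\theta^\pm=t_c+t$, $0\le t\le\eta$, Lemma~\ref{lem:stab} gives first $|m^\pm|\le C\eta$ and then $\mathrm dm^\pm/\mathrm dt\ge1-C\eta$.
For large $T$, apply Proposition~\ref{prop:lower}(i) with $\mathcal S=\{+,-\}$ and $\eta=T^{-1/3}$, and use~\eqref{eq:clock}.
\end{proof}

\section{Conclusion}

Logarithmic regret extends to separate bid and ask sensitivities at every non-critical parameter, with the inventory limits kept in place.
It does not extend uniformly across a critical curve.
There the minimax order is $T^{1/3}$, and~\eqref{eq:rho} describes the transition up to constant factors.
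We have not determined the leading constant of the $T^{1/3}$ term, nor how the constants grow with the inventory limits.

\appendix
\section{Proofs}

We use repeatedly that $h(t,\cdot)$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$, that $0\le h(t,x)-[x]_+\le t/e$, and that
\begin{equation}\label{eq:dh}
\partial_xh=\min\{1,e^{x/t-1}\},\qquad 0\le\partial_th\le[t-x]_+/t .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:hjb}}\label{app:hjb}

Let $F_{\uq}(\gamma)=\gamma+\phi\uq^2$.
Suppose that $q<\bar q$ and that $F_q$ is a continuous increasing bijection onto $\mathbb R$ from an open interval unbounded above.
On the half-line $\{F_q>0\}$ define $p_{q+1}$ and $F_{q+1}$ by
\begin{align*}
\lambda^-h\big(\theta^-,r+p_{q+1}(\gamma)\big)&=F_q(\gamma),\\
F_{q+1}(\gamma)&=\gamma+\phi(q+1)^2-\lambda^+h\big(\theta^+,r-p_{q+1}(\gamma)\big).
\end{align*}
Both are continuous increasing bijections from this half-line onto $\mathbb R$.
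Equation~\eqref{eq:hjb} holds exactly when $F_{\bar q}(\gamma)=0$ and $p(q)=p_q(\gamma)$ for all $q>\uq$.
This gives existence and uniqueness.

For monotonicity set $p(\uq)=+\infty$, $p(\bar q+1)=-\infty$ and $h(t,-\infty)=0$.
Then~\eqref{eq:hjb} reads $\gamma+\phi q^2=A(q)+B(q)$, with $A(q)=\lambda^+h(\theta^+,r-p(q))$ and $B(q)=\lambda^-h(\theta^-,r+p(q+1))$.
If $p$ is not strictly decreasing, take a maximal run $p(i)\le\dots\le p(j)$ with $i<j$.
We have $A(i)>A(i-1)$ and $B(i)\ge B(i-1)$, so $\phi(2i-1)>0$.
We also have $A(j)\le A(j-1)$ and $B(j)<B(j-1)$, so $\phi(2j-1)<0$.
This contradicts $i<j$.

Evaluating~\eqref{eq:hjb} at $q=0$ and at a maximiser of $v$ gives $0<\gamma\le\sum_s\lambda^sh(\theta^s,r)$.
Also $\lambda^sx^s(q)\le\gamma+\phi q^2$ on every open side.
Applied to $x^+(q)$ and $x^-(q-1)$, this bounds $|p(q)|$.\qed

\subsection{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

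For a side $s$ open at $q$, with $x=x^s(q)$ and $\tilde x=\tilde x^s(q)$, we write
\[
h(\tilde\theta^s,\tilde x)-h(\theta^s,x)=w^s(q)(\tilde x-x)+R^s(q).
\]
Here $w^s(q)$ is the mean of $\partial_xh(\theta^s,\cdot)$ between $x$ and $\tilde x$ if $s$ is active, and the mean of $\partial_xh(\tilde\theta^s,\cdot)$ otherwise.
In both cases $c\le w^s(q)\le1$.

If $s$ is active, then $R^s(q)=h(\tilde\theta^s,\tilde x)-h(\theta^s,\tilde x)$.
Every $t$ between $\theta^s$ and $\tilde\theta^s$ has $[t-\tilde x]_+\le a_s+\zeta_s$.
By~\eqref{eq:dh},
\[
|R^s(q)|\le C\eps_s(a_s+\zeta_s)=C(a_s\eps_s+\zeta_s^2).
\]
If $s$ is not active, then $R^s(q)=h(\tilde\theta^s,x)-h(\theta^s,x)=0$.
Indeed, either $\eps_s=0$ or $x\ge\theta^s-m^s(\theta)\ge\max\{\theta^s,\tilde\theta^s\}$.

Subtracting the two HJB equations gives
\[
\tilde\gamma-\gamma=\sum_{s\text{ open at }q}\lambda^sw^s(q)\big(\tilde x^s(q)-x^s(q)\big)+R(q),\qquad R(q)=\sum_{s\text{ open at }q}\lambda^sR^s(q).
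\]
Evaluation at a maximiser and a minimiser of $\tilde v-v$ shows that $|\tilde\gamma-\gamma|\le\max|R|$.
The equations at $q=\uq,\dots,\bar q-1$ then bound $|\tilde p(q+1)-p(q+1)|$ by $C\max|R|$, one after another.
This proves the bound on $P$.
The remaining assertions follow from the definition of $z^s$.\qed

\subsection{Proof of Proposition~\ref{prop:critical}}\label{app:critical}

(i) If $\tilde\theta\ge\theta$ in both coordinates, evaluating both equations at a minimiser of $\tilde v-v$ gives $\tilde\gamma\ge\gamma$.
The equation at $\bar q$ is $\gamma+\phi\bar q^2=\lambda^+h(\theta^+,r-p(\bar q))$.
Hence $m^--\theta^-=-r-p(\bar q)$ is non-decreasing in $\theta^-$.
For the ask, use the equation at $\uq$.

(ii) All $x^s(q)$ are at least $\theta^s-m^s(\theta)$.
So $h(t,x^s(q))=x^s(q)$ for every $t$ in the stated range, and the same pair solves~\eqref{eq:hjb}.

(iii) For $r=0$ we have $m^++m^-=\theta^++\theta^-+p(\uq+1)-p(\bar q)>0$.

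(iv) Suppose that $m^-\ge0$ along a sequence with $\theta^+\in K$ and $\theta^-,\phi\to0$.
By Proposition~\ref{prop:hjb}, $(\theta^+,\gamma,p)$ converges along a subsequence.
The limit satisfies $r+p(\bar q)\le0$ and
\[
\gamma=\lambda^+h(\theta^+,r-p(q))\one_{q>\uq}+\lambda^-[r+p(q+1)]_+\one_{q<\bar q}\,.
\]
Comparing each equation with the one at $\bar q$, downward induction gives $p(q)=p(\bar q)$ for all $q>\uq$.
The equation at $\uq$ now gives $\gamma=0$, while the one at $\bar q$ gives $\gamma>0$.
This contradiction proves the first claim.
The second follows because $m^-$ is continuous in $\theta^-$, with slope at least one.\qed

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

The integral in~\eqref{eq:G} is obtained by differentiating in $\delta$.
On the range of integration $|y-z|\ge|y-[z]_+|$, and $z$ is bounded.
This gives~\eqref{eq:Ga}.
If $z\le0$, then $y-z\ge|z|$, which gives~\eqref{eq:Gb}.
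If $\delta=[\tilde z]_+\ne[z]_+$, the range lies between $z$ and $\tilde z$, which gives~\eqref{eq:Gc}.

Let $M_T$ be the number of orders up to time $T$.
Dynkin's formula for $v(Q_t)$, equation~\eqref{eq:hjb} and the compensation formula give
\begin{align*}
\cR^\Psi(T;\theta)-\E_\theta\big[v(Q_T)-v(Q_0)\big]
&=\E_\theta\int_0^T\sum_{s\text{ open}}\lambda^sG^s(Q_{t-},\delta^s_t)\,\mathrm dt\\
&=\E_\theta\sum_{n\le M_T}G_n .
\end{align*}
The inequality $[y-b]_+\le y^2/(4b)$, valid for $b>0$, and $\operatorname{Var}M_T=\lambda T$ show that $\E[M_T-2\lambda T]_+$ and $\E[\lambda T/2-M_T]_+$ are at most $1/2$.
As $0\le G_n\le C$, we obtain~\eqref{eq:clock}.\qed

\subsection{Proof of Lemma~\ref{lem:loss}}\label{app:loss}

Let $\Phi$ be the sum in~\eqref{eq:loss}.
Since $a_s$, $\eps_s$ and $m^s$ are bounded, Lemma~\ref{lem:stab} gives $P^2\le C\Phi$.
Fix $q$ and an open side $s$, drop them from the notation, and write $m=m^s(\theta)$ and $G=G^s(q,[\tilde z]_+)$.
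We use~\eqref{eq:Gc} throughout.

If $\eps\le P$, then $|\tilde z-z|\le2P$ and $G\le CP^2\le C\Phi$.
Now let $\eps>P$.
Then $\tilde z-z$ has the sign of $\tilde\theta^s-\theta^s$, and $|\tilde z-z|$ and $|\tilde m-m|$ are at most $2\eps$.
If $m\le-4\eps$, both $z$ and $\tilde z$ are negative and $G=0$.
Otherwise the side is active, and three cases remain.
\begin{itemize}
\item If $m\ge4\eps$, then $a\ge m-2\eps\ge(\eps+m)/3$. Hence $G\le C\eps^2\le C\Phi$.
\item If $|m|<4\eps$ and $\tilde\theta^s>\theta^s$, then $0\le[\tilde z]_+-[z]_+\le\min\{2\eps,a\}$. Hence $G\le C\eps\min\{\eps,a\}\le C\Phi$.
\item If $|m|<4\eps$ and $\tilde\theta^s<\theta^s$, then $\zeta=\eps$ and $\zeta^2+m^2\le17\zeta^2$. Hence $G\le C\zeta^2\le C\Phi$.\qed
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Let $y>0$.
It is enough to consider those $t'=\theta^s\pm y$ that lie in $[\underline\theta^s,\bar\theta^s]$, since the estimate cannot pass the others.
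For $0<\delta\le\bar\delta$ and $t$ in this interval,
\[
\Big|\frac{\partial}{\partial t}\sqrt{1-e^{-\delta/t}}\Big|\ge\frac{\sqrt\delta\,e^{-\delta/t}}{2t^{3/2}}\ge\sqrt{2c_0\delta}.
\]
The Hellinger affinity of the Bernoulli laws with means $e^{-\delta/\theta^s}$ and $e^{-\delta/t'}$ is therefore at most $1-c_0\delta y^2$.
Hence
\[
\exp\Big(\tfrac12\big(\ell^s_n(t')-\ell^s_n(\theta^s)\big)+c_0y^2(I^s_n-1)\Big)
\]
is a $\PP_\theta$-supermartingale starting at one.
The function $\ell_n^s(t)$ is concave in $1/t$.
So if $t'$ lies between $\theta^s$ and $\hat\theta^s_n$, then $\ell_n^s(t')\ge\ell_n^s(\theta^s)$.
The maximal inequality gives $\PP_\theta(Z(u)>y)\le2e^{-c_0(u-1)y^2}$.
Since $Z(u)\le\bar\theta^s$, the first claim follows.

If $u\le I^s_{\nu_k}<2u$, then $[\theta^s-\tilde\theta_k^s]_+\le[Z(u)-\beta(k,2u)]_+$.
By the first claim and~\eqref{eq:bonus},
\[
\E_\theta[Z(u)-\beta(k,2u)]_+^4\le Cu^{-2}e^{-c_0u\beta(k,2u)^2}\le C\min\{u^{-2},uk^{-2}\}.
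\]
The sum over $u=1,2,4,\dots$ is at most $Ck^{-4/3}$.\qed

\subsection{Proof of Lemma~\ref{lem:info}}\label{app:info}

(i) Only informative orders on side $s$ contribute.
With $b=\delta/\theta^s$, such an order has conditional Fisher information
\[
\frac{b^2e^{-b}}{(\theta^s)^2(1-e^{-b})}\le\frac{1-e^{-b}}{(\theta^s)^2},
\]
because $b\le2\sinh(b/2)$.
Its fill indicator can be represented as a function of $\min\{X,\delta\}$, where $X$ is exponential with mean $\theta^s$.
The log-likelihood ratio of this censored variable is
\[
\one_{X<\delta}\ln(\theta'^s/\theta^s)-(1/\theta^s-1/\theta'^s)\min\{X,\delta\},
\]
with mean $(1-e^{-b})\cK(\theta^s,\theta'^s)$.
By data processing, this bounds the relative entropy of the indicator.
Now $1-e^{-b}$ is the conditional probability of a miss.
Summing, by orthogonality of the score increments and the chain rule, proves (i).

(ii) On an open side,~\eqref{eq:Ga} gives
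\[
1-e^{-\delta/\theta^s}\le C\min\{1,\delta\}\le C\big([m^s(\theta)]_++\sqrt{G^s(q,\delta)}\big).
\]
Sum and apply the Cauchy--Schwarz inequality.
The second bound follows from~\eqref{eq:Gb} and $z^s(q)\le m^s(\theta)$.

(iii) Consider the route to side $s$ from the inventory after order $n$.
The depths that the strategy would post along it are $\cF_n$-measurable.
If all are at most $\bar\delta+1$, let $\hat m_n$ be the last of them.
The route is then followed with probability at least $c$, and its last order has gap at least $c(\hat m_n-[m^s(\theta)]_+)^2$ by~\eqref{eq:Ga}.
Otherwise let $\hat m_n=0$.
With probability at least $c$ the route is then followed up to the first order that meets a depth above $\bar\delta+1$, and that order has gap at least $c$.
In both cases
\[
\E_\theta[G_{n+1}+\dots+G_{n+D}\mid\cF_n]\ge c\big(\hat m_n-[m^s(\theta)]_+\big)^2 .
\]
Summing over $0\le n\le N-D$ counts each gap at most $D$ times.\qed

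\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

(i) Give $t$ the prior density $(2/\eta)\sin^2(\pi t/\eta)$ on $[0,\eta]$, whose Fisher information is $4\pi^2/\eta^2$.
Write $\langle\cdot\rangle$ for prior averages.
We use the van Trees inequality~\cite{GL} in the following form.
For a regular model with Fisher information $\mathcal I(t)$, an absolutely continuous function $m$ and any estimator $\hat m$,
\[
\big\langle\E_t(\hat m-m(t))^2\big\rangle\ge\frac{\langle m'\rangle^2}{4\pi^2\eta^{-2}+\langle\mathcal I\rangle}.
\]
It applies on $\cF_n$, because the likelihood is a finite product of Bernoulli probabilities, smooth in $t$ with bounded derivative and with support independent of $t$.

Put $y=\eta\langle\cG_N\rangle$.
The scores of the two sides are orthogonal, so their informations add.
For $n\le N$, Lemma~\ref{lem:info}(i),(ii) and Jensen's inequality give
\[
\langle\mathcal I\rangle\le C\big(An\eta+\sqrt{ny/\eta}\big)\le C\eta^{-2}\big((A+1)n\eta^3+y\big).
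\]
Apply van Trees to each $\hat m_n$ of Lemma~\ref{lem:info}(iii), for one side $s\in\mathcal S$.
As $N-D+1\ge N/2$,
\[
y\ge c_A\sum_{n=0}^{N-D}\frac{\eta^3}{1+y+n\eta^3}\ge c_A\ln\Big(1+\frac{N\eta^3/2}{1+y}\Big)\ge c_A\big(\ln(1+N\eta^3/2)-y\big).
\]
Rearranging proves (i).

(ii) The Bretagnolle--Huber inequality~\cite[Theorem~14.2]{LS} states that $\PP(E)+\PP'(E^c)\ge\frac12e^{-\mathrm{KL}(\PP\|\PP')}$ for any two probability measures and any event $E$.
Put $m'=m^s(\theta')$ and $E=\{\hat m_n\ge m'/2\}$, and note that $\theta'^s>\theta^s$ by Proposition~\ref{prop:critical}(i).
By Lemma~\ref{lem:info}(i), for $n\le N$,
\[
\E_\theta\hat m_n^2+\E_{\theta'}(\hat m_n-m')^2\ge\frac{m'^2}8\exp\big(-\cK(\theta^s,\theta'^s)\mu^s_N(\theta)\big).
\]
Sum over $n\le N-D$ and use Lemma~\ref{lem:info}(iii).\qed

\subsection{Proof of Theorem~\ref{thm:explore}}\label{app:explore}

(i) Let $\theta'$ differ from $\theta$ only on side $s$, with $\theta^s+\Delta<\theta'^s\le\bar\theta^s$.
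Then $m^s(\theta')>0$ by Proposition~\ref{prop:critical}(i),(ii).
By~\eqref{eq:clock}, both $\cG_N(\theta)$ and $\cG_N(\theta')$ are $O(N^\alpha)$.
Proposition~\ref{prop:lower}(ii) therefore gives
\[
\cK(\theta^s,\theta'^s)\mu_N^s(\theta)\ge(1-\alpha)\ln N-O(1).
\]
By Lemma~\ref{lem:info}(ii), $\cG_N(\theta)\ge\Delta\mu^s_N(\theta)$.
Use~\eqref{eq:clock}, let $T\to\infty$, and then let $\theta'^s$ decrease to $\theta^s+\Delta$.
The second inequality in the statement follows from~\eqref{eq:K}.

(ii) Put $\bar K=1/\underline\theta^s$.
Suppose that side $s$ has had $j$ informative orders and that none was filled.
The derivative of~\eqref{eq:ml} at $\bar K$ is then at least
\[
j\,\frac{\bar\delta}{e^{\bar K\bar\delta}-1}-\delta_0 ,
\]
which is positive for some fixed $j=j_0$.
By concavity, the estimate of $\theta^s$ after these $j_0$ orders is $\underline\theta^s$.
By the edge condition, side $s$ is then quoted at depth zero whenever it is open, whatever the estimate on the other side.
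It receives no further informative order, so its estimate never changes again.

Let $E_j$ be the event that none of the first $j$ informative orders on side $s$ is filled, allowing there to be fewer than $j$.
Each informative order is missed with strictly positive conditional probability.
By induction, $\PP_\theta(E_j)>0$ for every $j$.
On $E_{j_0}$, side $s$ has at most $j_0$ informative orders in total.

Let $H_N$ count the orders $n\le N$ with $(s_n,q_n)=(s,q^s)$.
All depths on open sides are at most $\bar\delta$, so each block of $D$ orders contains such an order with conditional probability at least $c$.
The strong law for bounded martingale differences gives $\liminf H_N/N\ge c/D$ almost surely.
On $E_{j_0}$, all but $j_0$ of these orders meet depth zero, and each of those has gap at least $c\,m^s(\theta)^2$.
By Fatou's lemma,
\[
\liminf_{N\to\infty}\cG_N(\theta)/N\ge c\,m^s(\theta)^2\,\PP_\theta(E_{j_0})>0 ,
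\]
and~\eqref{eq:clock} completes the proof.\qed

\end{document}
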